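# On quantum ensembles without singular controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods for maximizing a quantum observable are commonly analyzed under the assumption that every control is a regular point of the end-point map. We ask whether a closed $n$-level system with one unconstrained control can meet this assumption, for a given initial state and final time. For $n\ge3$ the answer depends on the spectrum of the initial state. If this spectrum is simple, a singular constant control exists whenever the spectrum of the dipole moment is not symmetric, hence for almost every system. If the state is pure, or has rank at most $n/9$, the assumption holds on a nonempty open set of systems, though not on a dense one. We also give, for every $n\geq 2$, an explicit controllable chain which, started from one particular pure state, has no singular control for any final time.

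## I. Introduction

The success of local search in quantum control is usually explained in two steps [1], [2]. The expectation of an observable, viewed as a function of the final state, has no suboptimal local maximum. This property is then transferred to the space of controls by assuming that the final state can always be moved in every direction. The present paper concerns the scope of that assumption.

Let $A$ and $B$ be Hermitian $n\times n$ matrices, the free Hamiltonian and the dipole moment. Set $H_0=-iA$ and $H_1=-iB$. A control $u\in\mathcal H:=L^2([0,T],\mathbb R)$ determines a propagator through
$$\dot U(t)=(H_0+u(t)H_1)U(t),\qquad U(0)=\mathrm{Id}.\tag{1}$$
The system is *controllable* if the traceless parts of $H_0$ and $H_1$ generate $\mathfrak{su}(n)$. We fix a density matrix $\rho_0$ which is not a multiple of the identity, and denote its unitary orbit by $\mathcal O(\rho_0)$. The end-point map is
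$$\mathrm{End}_{\rho_0}:\mathcal H\to\mathcal O(\rho_0),\qquad u\mapsto U(T)\rho_0U(T)^\dagger .$$
A control is *regular* if the differential of this map at $u$ is onto, and *singular* otherwise.

Long and Rabitz [1] study the gradient flow of $\mathcal J(u)=\mathrm{tr}(\mathrm{End}_{\rho_0}(u)\theta)$, with $\theta$ Hermitian, under two hypotheses:

- **(H1)** $\rho_0$ and $\theta$ have simple spectrum;
- **(H2)** no control in $\mathcal H$ is singular.

Let $\mathcal R_T(\rho_0)$ be the set of pairs $(A,B)$ satisfying (H2).

**Problem 1.** For which $\rho_0$ is $\mathcal R_T(\rho_0)$ nonempty, and for which does it contain an open set?

Two-level systems were treated by Pechen and Il'in [3]. For more levels, the known results point towards failure. Every constant control is singular for the map $u\mapsto U(T)$ [4]. Every system has a singular control for *some* pure initial state [5, Th. 3.1]. Neither statement decides Problem 1, where $\rho_0$ is prescribed.

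In the other direction, [6] gives conditions under which an individual control is regular, and [7] argues that surjectivity is typical for finite dimensional families of controls. The recent paper [8] recalls the debate on whether the assumption can be met at all, and constructs parameterized circuits that meet it. We know of no earlier system (1) with $n\ge3$ for which (H2) has been proved.

We obtain the following results for every $n\ge3$ and $T>0$.

1. If $\rho_0$ has simple spectrum, (H2) forces the spectrum of $B$ to be symmetric. Thus (H1) and (H2) hold together at most on a nowhere dense null set of systems (Theorem III.1).
2. For every $\rho_0$, (H2) fails on a nonempty open set of systems (Proposition III.2).
3. For a pure state, an explicit controllable chain satisfies (H2) for all final times at once (Theorem IV.1).
4. If $\rho_0$ is pure, or has rank at most $n/9$, (H2) holds on a nonempty open set of systems (Theorem IV.2). This is the main result.

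Section II collects preliminary lemmas. Sections III and IV deal with the existence and the absence of singular controls. Section V lists the cases left open, and two technical proofs are given in the Appendix.

## II. Preliminary results

### A. Characterization of singular controls

Let $\mathcal P$ be the real space of Hermitian matrices $q$ such that $\Pi q\Pi=0$ for every projection $\Pi$ onto an eigenspace of $\rho_0$. Its orthogonal complement consists of the Hermitian matrices commuting with $\rho_0$. The next criterion is taken from [1].

**Lemma II.1.** A control $u$ is singular if and only if there is $q\in\mathcal P\setminus\{0\}$ such that
$$\Phi(t):=\mathrm{tr}\big(q\,U(t)^\dagger BU(t)\big)=0\quad\text{for all }t\in[0,T].$$

*Proof of Lemma II.1.* By variation of constants,
$$d\mathrm{End}_{\rho_0}(u)w=-i\,U(T)\Big[\int_0^Tw\,U^\dagger BU\,dt,\ \rho_0\Big]U(T)^\dagger .$$
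The map $X\mapsto-i[X,\rho_0]$ vanishes on $\mathcal P^\perp$ and sends $\mathcal P$ isomorphically onto $T_{\rho_0}\mathcal O(\rho_0)$. So $u$ is regular exactly when the projections of the matrices $U(t)^\dagger BU(t)$ span $\mathcal P$. ∎

We will also use the identity
$$\dot\Phi(t)=\mathrm{tr}\big(q\,U(t)^\dagger\, i[A,B]\,U(t)\big).\tag{2}$$

**Remark II.1.** Lemma II.1 gives $\mathcal R_T(\rho_0)\subset\mathcal R_{T'}(\rho_0)$ for $T\le T'$. Rescaling time shows that $(A,B)\in\mathcal R_T(\rho_0)$ if and only if $(\lambda A,B)\in\mathcal R_{T/\lambda}(\rho_0)$, for $\lambda>0$. We may also conjugate $A,B,\rho_0$ by a common unitary matrix. Hence whether $\mathcal R_T(\rho_0)$ has interior points depends only on the multiplicities of the eigenvalues of $\rho_0$.

**Remark II.2.** Let $n=2$ and $[A,B]\ne0$. After removing traces and shifting $u$ by a constant, we have $\mathrm{tr}(AB)=0$. Then $\Phi(0)=\dot\Phi(0)=0$ forces $q\in\mathbb RA$. So (H2) holds as soon as $\mathrm{tr}(\rho_0A)\neq0$, which is a generic condition; compare [3].

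### B. Laurent polynomials

The ring $\mathbb C[z_1^{\pm1},\dots,z_n^{\pm1}]$ is factorial, and its units are the nonzero monomials. A family of Laurent polynomials is *coprime* if no irreducible element divides all of them. We set $P^*(z)=\overline{P(1/\bar z)}$, so that $P^*=\overline P$ on the torus $|z_1|=\dots=|z_n|=1$.

**Lemma II.2.**

(i) A nonzero linear form $\ell=\sum c_jz_j$ is coprime to $\ell^*$, unless it has exactly two nonzero coefficients and these have equal modulus.

(ii) Let $I,I'$ be disjoint and $P=\sum_{j\in I,k\in I'}C_{jk}z_k/z_j\neq0$. Suppose that $P$ and $P^*$ are not coprime. Then either $C$ is supported in a $2\times2$ submatrix, or $C$ has rank one and has exactly two nonzero rows or exactly two nonzero columns.

*Proof of Lemma II.2.* If an irreducible $Q$ divides $Q^*$, the two differ by a unit. The set of exponents of $Q$ is then centrally symmetric. A centrally symmetric set of standard basis vectors has at most two elements.

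A linear form with one term is a unit, and one with more terms is irreducible. Moreover $c_jz_j+c_kz_k$ is proportional to $\bar c_jz_k+\bar c_kz_j$ only if $|c_j|=|c_k|$. This proves (i).

If $\mathrm{rank}\,C\ge2$, then $P$ is irreducible. Projecting its exponents on the coordinates in $I$, and then in $I'$, gives the first alternative. If $\mathrm{rank}\,C=1$, then $P=\ell_1^*\ell_2$ with linear forms in disjoint sets of variables, and (i) gives the second. ∎

For $\varphi\in\mathbb R^n$ we write $e^{i\varphi}=(e^{i\varphi_1},\dots,e^{i\varphi_n})$. The next lemma follows from a theorem of Ax and is proved in the Appendix.

**Lemma II.3.** Let the $2n$ coordinates of $\omega,b\in\mathbb R^n$ be algebraically independent over $\mathbb Q$. If $P_1,\dots,P_L$ are coprime, the functions $(t,y)\mapsto P_l(e^{i(t\omega+yb)})$ have finitely many common zeros in each compact subset of $\mathbb R^2$.

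## III. Existence of singular controls

### A. Initial states with simple spectrum

Let $d_1,\dots,d_{n-1}\ge0$ be the gaps between consecutive eigenvalues of $B$, counted with multiplicity. We call the spectrum of $B$ *symmetric* if $d_j=d_{n-j}$ for all $j$.

**Theorem III.1.** Let $n\ge3$ and let $\rho_0$ have simple spectrum. If the spectrum of $B$ is not symmetric, then for every $A$ there is a constant control which is singular for every $T$. In particular, $\mathcal R_T(\rho_0)$ is nowhere dense and has measure zero.

The proof follows the pencil $A+cB$ from $c=-\infty$ to $c=+\infty$, as is done for a different quantity in [5, Th. 3.1]. The link between spectral degeneracies and singular constant controls also appears in [4], [9], [10].

*Proof of Theorem III.1.* Let $\lambda_1(c)\le\dots\le\lambda_n(c)$ be the eigenvalues of $A+cB$, and let $g_j=\lambda_{j+1}-\lambda_j$. Then $g_j(c)/|c|$ tends to $d_j$ as $c\to+\infty$ and to $d_{n-j}$ as $c\to-\infty$. Choose $j$ with $d_j\ne d_{n-j}$. The continuous function $g_j-g_{n-j}$ changes sign, so it vanishes at some $c$.

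For this $c$, the differences $\lambda_k-\lambda_l$ take at most $\binom n2-1$ positive values, hence at most $n^2-n-1$ values in all. For $u\equiv c$ we have $U(t)^\dagger BU(t)=\sum_\nu e^{i\nu t}B_\nu$, where $\nu$ runs over these values. These matrices therefore span a space of dimension at most $n^2-n-1$. Since $\dim\mathcal P=n^2-n$, the control is singular.

Finally, a symmetric spectrum implies $\mathrm{tr}\big[(B-\frac{\mathrm{tr}B}{n}\mathrm{Id})^3\big]=0$. This is a nontrivial polynomial equation when $n\ge3$. ∎

### B. Arbitrary initial states

**Proposition III.2.** Let $n\ge3$. For every $\rho_0$ there is a nonempty open set of pairs $(A,B)$ having a singular control for every $T$.

*Proof of Proposition III.2.* Choose a complex plane $E\subset\mathbb C^n$ which is not invariant under $\rho_0$. Let $\sigma_x,\sigma_y,\sigma_z$ be Pauli matrices on $E$, extended by zero. A nonzero real combination of them has range $E$, so it does not commute with $\rho_0$. Their projections on $\mathcal P$ are thus independent.

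Put $C=i[A,B]$. At $(A,B)=(\sigma_x,\sigma_z)$ we have $C=2\sigma_y$ and $i[B,C]=4A$. For $(A,B)$ near this pair, there is therefore $q_0\in\mathcal P$, of uniformly bounded norm, with
$$\mathrm{tr}(q_0A)=1,\qquad \mathrm{tr}(q_0B)=\mathrm{tr}(q_0C)=0 .$$
We solve $\dot q=-i[A+uB,q]$ from $q_0$ with the standard singular feedback [4]
$$u=-\frac{\mathrm{tr}(q\,i[A,C])}{\mathrm{tr}(q\,i[B,C])}.$$
This choice keeps $\mathrm{tr}(qC)$ equal to zero. The derivatives of $\mathrm{tr}(qB)$ and $\mathrm{tr}(qA)$ are $\mathrm{tr}(qC)$ and $-u\,\mathrm{tr}(qC)$, so both traces are constant, as is $\|q\|$. The denominator equals $4+\mathrm{tr}\big(q(i[B,C]-4A)\big)$ and stays above $1$ if the neighborhood is small. The solution is thus global, $u$ is bounded, and $\Phi=\mathrm{tr}(qB)\equiv0$. ∎

## IV. Absence of singular controls

### A. An explicit chain

We consider a chain in which the control acts on the first bond and only the last site is detuned. Controllability of chains with one controlled bond is studied in [11].

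**Theorem IV.1.** Let $n\ge2$, let $a_2,\dots,a_n$ be nonzero real numbers, and set
$$H_0=\sum_{j=2}^{n-1}a_j\big(e_{j+1}e_j^\dagger-e_je_{j+1}^\dagger\big)+ia_ne_ne_n^\dagger,\qquad H_1=e_2e_1^\dagger-e_1e_2^\dagger,\qquad\rho_0=e_1e_1^\dagger .$$
Then the system is controllable, and every control is regular, for every $T>0$.

*Proof of Theorem IV.1.* Identify $\mathbb C^n$ with $\mathbb R^{2n}$ through the basis
$$(f_1,\dots,f_{2n})=(e_1,\dots,e_n,\,ie_n,\dots,ie_1).$$
Both matrices become skew-symmetric and tridiagonal. The nonzero bonds of $H_0$ are $(j,j+1)$ for $2\le j\le2n-2$. Those of $H_1$ are $(1,2)$ and $(2n-1,2n)$.

A nonzero $q\in\mathcal P$ has the form $i(\chi e_1^\dagger-e_1\chi^\dagger)$, with $\chi=\sum_{j=k}^{2n-1}\chi_jf_j$, $\chi_k\ne0$ and $2\le k\le 2n-1$. In the real coordinates of $x=Ue_1$ and $p=U\chi$,
$$\tfrac12\Phi=\mathrm{Re}(p^\dagger H_1x)=p_2x_1-p_1x_2+p_{2n-1}x_{2n}-p_{2n}x_{2n-1}.$$

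Consider the Dyson series of $U(t)$. The terms with $l$ factors $H_0$ and $l'$ factors $H_1$ have total norm at most
$$\frac{(\|H_0\|t)^l}{l!}\cdot\frac{1}{l'!}\Big(\int_0^t|u|\Big)^{l'} .$$
A term contributes to a given entry only if it crosses every bond between the two indices. Hence, as $t\to0$, for $2\le j\le2n-1$,
$$U_{2,j}=(c_j+o(1))\,t^{j-2},\qquad U_{1,j}=o(t^{j-2}),\qquad U_{2n-1,1},\ U_{2n,1}=o(t^{2n-3}),$$
where $c_j=(H_0^{j-2})_{2,j}/(j-2)!\ne0$. Since $x_1\to1$ and $k-2\le2n-3$, we obtain
$$\tfrac12\Phi(t)=c_k\chi_kt^{k-2}+o(t^{k-2}).$$
So $\Phi\not\equiv0$, and $u$ is regular.

As $H_0e_1=0$, we have $\mathrm{ad}_{H_0}^lH_1=\xi e_1^\dagger-e_1\xi^\dagger$ with $\xi=H_0^le_2$. By the tridiagonal structure, these vectors $\xi$ span $e_1^\perp$ over $\mathbb R$. The corresponding matrices generate $\mathfrak{su}(n)$. ∎

### B. A criterion that is stable under perturbation

The preceding proof needs many matrix entries to vanish exactly. The rest of this section uses a different mechanism to prove our main result.

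**Theorem IV.2.** Let $n\ge3$ and $T>0$. Assume that $\rho_0$ has an eigenvalue of multiplicity $n-r$, where $r=1$ or $1\le r\le n/9$. Then $\mathcal R_T(\rho_0)$ contains a nonempty open set.

We work with pairs $(A,B)$ that nearly commute, and we take the primitive $v(t)=\int_0^tu$ as the unknown, as in Goh's transformation [12]. By (2), a singular control then confines the graph of $v$ to a neighborhood of the zero set of a trigonometric polynomial. We will arrange that no continuous graph can stay there.

Fix $\beta\in\mathbb Z^n$ and a Hermitian matrix $V$ with zero diagonal. For Hermitian $q$ and $d\in\mathbb Z$, define
$$F_{q,d}(z)=\sum_{\beta_k-\beta_j=d}q_{jk}V_{kj}\frac{z_k}{z_j},\qquad F_q(\varphi)=\sum_dF_{q,d}(e^{i\varphi}).$$
Then $F_{q,-d}=F_{q,d}^*$, the function $F_q$ is real, and
$$F_q(\varphi+\alpha\beta)=\sum_de^{id\alpha}F_{q,d}(e^{i\varphi}).\tag{3}$$
Let $\mathcal S=\{q\in\mathcal P:\ \|q\|=1,\ \sum_j\beta_jq_{jj}=0\}$.

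**Proposition IV.3.** Suppose that there are $\omega\in\mathbb R^n$ and $T>0$ such that, for every $q\in\mathcal S$:

- **(C1)** the polynomials $F_{q,d}$, $d\in\mathbb Z$, are coprime;
- **(C2)** $\inf_v\max_{t\in[0,T]}|F_q(t\omega+v(t)\beta)|>0$, where $v$ runs over the continuous real functions with $v(0)=0$.

Then $\mathcal R_T(\rho_0)$ has nonempty interior.

*Proof of Proposition IV.3.* The infimum in (C2) is a locally Lipschitz function of $(q,\omega)$, and $\mathcal S$ is compact. We may therefore move $\omega$ slightly, and choose $b\in\mathbb R^n$, so that the coordinates of $\omega$ and $b$ are algebraically independent.

For small $\delta>0$, put $B_\delta=\mathrm{diag}(\beta+\delta b)$. Its eigenvalues are separated by at least a constant times $\delta$. Let $W_\delta$ be the Hermitian matrix with zero diagonal such that $i[W_\delta,B_\delta]=\delta^2V$. Then $W_\delta=O(\delta)$. Put $A_\delta=\mathrm{diag}(\omega)+W_\delta$. We claim that $(A_\delta,B_\delta)$ is an interior point of $\mathcal R_T(\rho_0)$ for small $\delta$.

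*Step 1: an approximate equation.* Suppose the claim fails along a sequence $\delta\to0$. For each such $\delta$, pick a pair $(A,B)$ very close to $(A_\delta,B_\delta)$ which has a singular control $u_\delta$. Since $B_\delta$ has simple spectrum, a conjugation by a unitary matrix within $\delta$ of the identity lets us assume that $B$ is diagonal and that
$$\|A-A_\delta\|+\|B-B_\delta\|\le\delta^3 .$$
Lemma II.1 provides a unit matrix $q_\delta$, at distance $O(\delta)$ from $\mathcal P$, for which $\Phi\equiv0$. Along a subsequence $q_\delta\to q$, and $\Phi(0)=0$ gives $q\in\mathcal S$.

Let $v_\delta(t)=\int_0^tu_\delta$, $y_\delta=\delta v_\delta$, and
$$D(t)=\exp\big(-it\,\mathrm{diag}(\omega)-iv_\delta(t)B\big).$$
The generator of $D^\dagger U$ has norm $\|A-\mathrm{diag}(\omega)\|=O(\delta)$. So $U=D+O(\delta)$ on $[0,T]$, with a constant independent of the control. Also $i[A,B]=\delta^2(V+O(\delta))$. Whenever $|y_\delta(t)|\le1$, we have
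$$v_\delta B=\mathrm{diag}(v_\delta\beta+y_\delta b)+O(\delta^2).$$
Dividing (2) by $\delta^2$ yields
$$F_q\big(t\omega+y_\delta(t)b+v_\delta(t)\beta\big)\to0\quad\text{uniformly on }\{t:|y_\delta(t)|\le1\}.\tag{4}$$

*Step 2: $y_\delta\to0$ uniformly.* Otherwise there is $\eta\in(0,1)$ such that, along a subsequence, $y_\delta$ reaches $\eta$ or $-\eta$. We treat the first case, the second being identical. For $y\in[0,\eta]$, let $\tau_\delta(y)$ be the first time at which $y_\delta=y$. These functions are increasing. By Helly's selection theorem, we may assume that they converge pointwise to a nondecreasing function $\tau$.

Let $y\in(0,\eta)$ be a continuity point of $\tau$, and let $\alpha\in\mathbb R$. Choose $y'_\delta\in[y,y+2\pi\delta]$ with $y'_\delta/\delta\equiv\alpha$ modulo $2\pi$. By monotonicity, $\tau_\delta(y'_\delta)\to\tau(y)$. We evaluate (4) at the times $\tau_\delta(y'_\delta)$. Since $\beta\in\mathbb Z^n$, we get
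$$F_q(\tau(y)\omega+yb+\alpha\beta)=0\quad\text{for every }\alpha .$$
By (3), all the $F_{q,d}$ vanish at $e^{i(\tau(y)\omega+yb)}$. This holds for infinitely many $y$, which contradicts (C1) and Lemma II.3.

*Step 3: conclusion.* By Step 2 and (4), $F_q(t\omega+v_\delta(t)\beta)\to0$ uniformly on $[0,T]$. This contradicts (C2). ∎

By Remark II.1, it now suffices to verify (C1) and (C2) for one position of the eigenspaces of $\rho_0$ and one value of $T$.

### C. Pure states

*Proof of Theorem IV.2 for $r=1$.* Number the levels $0,\dots,m$, where $m=n-1\ge2$. Let the one-dimensional eigenspace of $\rho_0$ be spanned by $\psi$, and take
$$\psi=(1,1,2,\dots,2),\quad\beta=(1,0,\dots,0),\quad\omega=(0,0,1,3,\dots,2m-3),\quad T=\pi .$$
For $j<k$, set $V_{kj}=-iw_{jk}/(\psi_j\psi_k)$, where
$$w_{01}=1,\qquad w_{0k}=2,\qquad w_{1k}=\Lambda k\qquad(k\ge2).$$
The other $w_{jk}$ are zero, and $\Lambda>0$ will be chosen large.

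Every $q\in\mathcal S$ has the form $\psi\chi^\dagger+\chi\psi^\dagger$, so we can write $q_{jk}=i\psi_j\psi_k(\kappa_k-\bar\kappa_j)$. The condition $q_{00}=0$ says that $\kappa_0$ is real. Subtracting it from all the $\kappa_j$, we may take $\kappa_0=0$. Then $\kappa\ne0$, and $\mathrm{tr}\,q=0$ reads
$$\mathrm{Im}\,\kappa_1+4\sum_{k\ge2}\mathrm{Im}\,\kappa_k=0.\tag{5}$$
On the torus we have $F_q=2\,\mathrm{Re}(\zeta/z_0)+2\Lambda a$, where
$$\zeta=\kappa_1z_1+2\sum_{k\ge2}\kappa_kz_k,\qquad a=\mathrm{Re}\sum_{k\ge2}k(\kappa_k-\bar\kappa_1)\frac{z_k}{z_1}.$$
Here $F_{q,-1}=\zeta/z_0$, and $F_{q,0}$ equals $2\Lambda a$ on the torus.

*Condition (C1).* Suppose it fails. By Lemma II.2(i), $\zeta$ has exactly two terms, of equal modulus. It also divides $F_{q,0}$, so $a$ vanishes at all points of the torus where $\zeta=0$.

If the two indices are $j,k\ge2$, then $a=(j-k)\,\mathrm{Re}(\kappa_jz_j/z_1)$ at these points. This is not identically zero, because $z_1$ is free.

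If the indices are $1$ and $k$, then $|\kappa_1|=2|\kappa_k|$, and $\zeta=0$ means $z_k/z_1=-\kappa_1/(2\kappa_k)$. Averaging $a$ over the remaining variables gives
$$0=\mathrm{Re}\big((\kappa_k-\bar\kappa_1)\kappa_1/\kappa_k\big)=\mathrm{Re}\,\kappa_1-4\,\mathrm{Re}\,\kappa_k .$$
Together with (5), this gives $\kappa_1=4\bar\kappa_k$. That contradicts $|\kappa_1|=2|\kappa_k|\neq0$.

*Condition (C2).* Write $\zeta(t)$ and $a(t)$ for the values at $z=e^{it\omega}$. Then
$$F_q(t\omega+v\beta)=2\,\mathrm{Re}(\zeta(t)e^{-iv})+2\Lambda a(t).$$
If (C2) fails for $q$, then $\mathrm{Re}\,\zeta(0)=-\Lambda a(0)$ and $\Lambda|a(t)|\le|\zeta(t)|$ on $[0,\pi]$. The frequencies of $a$ are odd, so $a(\pi)=-a(0)$. Therefore
$$|\mathrm{Re}\,\zeta(0)|\le|\zeta(\pi)|.\tag{6}$$
Suppose this happens for a sequence $\Lambda\to\infty$. A limit point in $\mathcal S$ of the corresponding matrices satisfies (6) and $a(t)\equiv0$. The frequencies being positive and distinct, $\kappa_k=\bar\kappa_1$ for all $k\ge2$. By (5), $\kappa_1$ is real, and it is not zero. Then (6) becomes $2m-1\le2m-3$, which is false. Hence (C2) holds on $\mathcal S$ for large $\Lambda$. ∎

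### D. Ensembles of low rank

Let $n\ge9r$. Split the levels into $3r$ *cells* $I_{\mu c}$, with $\mu\in\{1,2,3\}$ and $c\in\{1,\dots,r\}$, each containing at least three levels. Put $I_\mu=\bigcup_cI_{\mu c}$, and write $c(j)=c$ for $j\in I_{\mu c}$. The *blocks* of a matrix refer to the partition $I_1,I_2,I_3$. On these three sets, let $\beta$ take the values $0,1,3$, and let $\omega^0$ take the values $0,0,1$.

Let $\Psi$ be the $n\times r$ matrix with $\Psi_{jc}=1$ if $c(j)=c$, and $0$ otherwise. We place $\rho_0$ so that its large eigenspace is the orthogonal complement of the range of $\Psi$. Every $q\in\mathcal P$ is then of the form $X\Psi^\dagger+\Psi X^\dagger$, that is,
$$q_{jk}=X_{j,c(k)}+\overline{X_{k,c(j)}}.\tag{7}$$

**Lemma IV.4.** Let $q\in\mathcal S$.

(i) Some off-diagonal block of $q$ is nonzero.

(ii) Suppose that the three diagonal blocks of $q$ are diagonal matrices. Then there are $r\times r$ matrices $K^1,K^2,K^3$, not all equal, with $q_{jk}=(K^\mu-K^\nu)_{c(j)c(k)}$ for $j\in I_\mu$ and $k\in I_\nu$.

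*Proof of Lemma IV.4.* Assume that (i) fails or that the hypothesis of (ii) holds. Let $j,j'$ lie in one cell. For each $c'$ there is $k$ with $c(k)=c'$ and $q_{jk}=q_{j'k}=0$. By (7), the rows $j$ and $j'$ of $X$ coincide. We can thus write $X_{jc'}=K^\mu_{c(j)c'}$ for $j\in I_\mu$, and then
$$q_{jk}=(K^\mu+K^{\nu\dagger})_{c(j)c(k)} .$$
If (i) fails, then $K^\mu=-K^{\nu\dagger}$ for all $\mu\ne\nu$. The three matrices are then equal and skew-Hermitian, so $q=0$, a contradiction. In case (ii), each $K^\mu$ is skew-Hermitian, which gives the formula. ∎

**Lemma IV.5.** If the off-diagonal blocks of $V$ have no zero entry and no zero $2\times2$ minor, then (C1) holds on $\mathcal S$.

*Proof of Lemma IV.5.* Take a nonzero off-diagonal block $I_\mu\times I_\nu$ of $q$, and let $d=\beta|_{I_\nu}-\beta|_{I_\mu}$. No other block has this difference. So $F_{q,d}$ has the form of Lemma II.2(ii), with $C_{jk}=q_{jk}V_{kj}$. We exclude both alternatives of that lemma.

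On a product of two cells, (7) has the form $q_{jk}=f_j+g_k$. Such a matrix vanishes if it has both a zero row and a zero column. As cells have at least three elements, $C$ cannot be supported in a $2\times2$ submatrix.

Suppose next that $C$ has rank one and exactly two nonzero rows $j,j'$; the case of columns is symmetric. The cells of $j$ and $j'$ each contain a zero row. By (7), $q_{jk}$ and $q_{j'k}$ are then constant in $k$ on each cell of $I_\nu$. On a cell where they are nonzero, proportionality of the two rows makes $V_{kj}/V_{kj'}$ constant. This produces a zero minor.

Hence $F_{q,d}$ and $F_{q,-d}$ are coprime. ∎

To obtain (C2) we use a sum of two waves whose zero set folds back in time. The proof is in the Appendix.

**Lemma IV.6.** Let $\alpha_1,\alpha_2$ be continuous on $[0,20\pi]$, with $\alpha_1-\gamma\alpha_2=\Omega t+\mathrm{const}$, where $\frac32\le\gamma\le3$ and $|\Omega|\ge\frac12$. Then, for every $h\in\mathbb R$,
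$$\max_t\big|h+\cos\alpha_1(t)+\tfrac54\cos\alpha_2(t)\big|>\tfrac1{100}.$$

*Proof of Theorem IV.2 for $r\le n/9$.* Let $V^0$ have zero diagonal, entries $1$ in the off-diagonal blocks, and entries $\Lambda$ elsewhere. For $V=V^0$, write $F_q=\Lambda a_q+g_q$, where $a_q$ comes from the diagonal blocks. The function $a_q$ is invariant under translations along $\omega^0$ and $\beta$. We say that $\varphi^0$ *obstructs* $q$ if
$$\inf_v\max_{t\in[0,20\pi]}\big|F_q(\varphi^0+t\omega^0+v(t)\beta)\big|>0,\tag{8}$$
where $v$ now runs over all continuous functions. We first show that every $q\in\mathcal S$ is obstructed when $\Lambda$ is large.

*Step 1: matrices near the set where $a_q\equiv0$.* If $a_q\equiv0$, Lemma IV.4(ii) applies and gives
$$g_q=\sum_{\mu\ne\nu}Z_\mu^\dagger(K^\mu-K^\nu)Z_\nu,\qquad (Z_\mu)_c=\sum_{j\in I_{\mu c}}e^{i\varphi_j}.$$
The $3r$ numbers $(Z_\mu)_c$ can be prescribed independently in the unit disc. One matrix $K^\mu$ differs from both of the others, $K^\nu$ and $K^{\nu'}$. Fix $Z_\mu$ such that $Z_\mu^\dagger(K^\mu-K^\nu)$ and $Z_\mu^\dagger(K^\mu-K^{\nu'})$ are nonzero.

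Along $\varphi^0+t\omega^0+v\beta$, the function $g_q$ is a sum of three cosines. Up to constants, their phases are $v$, $2v+t$ and $3v+t$. By taking $Z_\nu$ and $Z_{\nu'}$ of order $\varepsilon$, we can prescribe two of the amplitudes, while the third is $O(\varepsilon^2)$. We thus choose $\varphi^0$ so that
$$g_q(\varphi^0+t\omega^0+v\beta)=\varepsilon\big(\cos\alpha_1+\tfrac54\cos\alpha_2\big)+O(\varepsilon^2),$$
where $\alpha_1$ is the phase with the larger coefficient of $v$. Lemma IV.6 applies, with $(\gamma,\Omega)$ equal to $(2,1)$, $(3,1)$ or $(\frac32,-\frac12)$. For small fixed $\varepsilon$ we obtain
$$\max_t|h+g_q(\varphi^0+t\omega^0+v(t)\beta)|\ge\varepsilon/200\quad\text{for all }h\text{ and }v .$$
The same bound holds with $\varepsilon/400$ for all $q'$ near $q$. Taking $h=\Lambda a_{q'}(\varphi^0)$ shows that $\varphi^0$ obstructs $q'$. So all matrices in an open neighborhood $\mathcal N$ of $\{q\in\mathcal S:a_q\equiv0\}$ are obstructed, and $\mathcal N$ does not depend on $\Lambda$.

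*Step 2: the remaining matrices.* On the compact set $\mathcal S\setminus\mathcal N$, the quantity $\max|a_q|$ has a positive lower bound. Fix $\Lambda$ so that $\Lambda\max|a_q|>\max|g_q|$ on this set. A point where $|a_q|$ is maximal then obstructs $q$.

*Step 3: visiting the obstructions.* By compactness, there are points $\varphi^1,\dots,\varphi^L$ and $\varepsilon_0>0$ such that, for each $q\in\mathcal S$, the left side of (8) exceeds $\varepsilon_0$ at one of these points. This remains true with $\varepsilon_0/2$ after small changes of $V^0$, $\omega^0$ and the $\varphi^l$.

Choose $V$ near $V^0$ satisfying the hypothesis of Lemma IV.5. Choose $\omega$ near $\omega^0$ with rationally independent coordinates. By Kronecker's theorem, there are times $t_l\ge0$ at which $t_l\omega$ is as close as we wish to $\varphi^l$ modulo $2\pi$. Then (C2) holds with $T=20\pi+\max_lt_l$, and Proposition IV.3 concludes the proof. ∎

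### E. Consequence for the landscape

**Corollary IV.7.** Under the assumptions of Theorem IV.2, there is a nonempty open set of controllable systems with the following property, for every observable $\theta$ and every final time $T'\ge T$. The critical points of $\mathcal J$ are exactly the controls with $[\mathrm{End}_{\rho_0}(u),\theta]=0$, and every local maximum of $\mathcal J$ attains $\max_{\rho\in\mathcal O(\rho_0)}\mathrm{tr}(\rho\theta)$. The chain of Theorem IV.1, with its initial state, has this property for every final time.

*Proof of Corollary IV.7.* Controllable pairs form an open dense set [13, Ch. 6]. Intersect it with the open set of Theorem IV.2. By Remark II.1, the end-point map is a submersion for all $T'\geq T$, hence an open map. Critical points and local maxima of $\mathcal J$ thus correspond to those of $\rho\mapsto\mathrm{tr}(\rho\theta)$ on the orbit.

The critical points of this function are the $\rho$ commuting with $\theta$. In a common eigenbasis, if two eigenvalues of $\rho$ are ordered oppositely to those of $\theta$, a small rotation in their plane increases the trace. At a local maximum the two spectra are therefore ordered alike. This determines the value of the trace, which must be the global maximum. The same argument applies to the chain. ∎

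**Remark IV.1.** Hypothesis (H2) gives no lower bound on the controllability Gramian over unbounded sets of controls. We make no claim here about the boundedness or convergence of the gradient flow.

## V. Conclusion

For $n\ge3$, the regularity hypothesis (H2) is generically incompatible with the simplicity hypothesis (H1). It is nevertheless satisfied by open sets of single-input systems when the initial state is pure or has rank at most $n/9$. These sets lie near commuting pairs, and we have not estimated their size.

Two cases of Problem 1 remain open. We do not know whether (H1) and (H2) can hold together for some $n\geq 3$ and some dipole moment with symmetric spectrum. We also do not know whether $\mathcal R_T(\rho_0)$ has interior points for multiplicities covered by neither Theorem III.1 nor Theorem IV.2. The first such cases are $(2,2)$ and $(2,1,1)$ for $n=4$. For $n=3$ the question of interior points is settled: they exist if and only if $\rho_0$ has a double eigenvalue.

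## Appendix: Proofs of Lemmas II.3 and IV.6

We use the following theorem of Ax [14, Th. 3]. If $f_1,\dots,f_n$ are holomorphic germs in one variable, linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

*Proof of Lemma II.3.* Suppose the conclusion fails. The common zero set in $\mathbb C^2$ then has a non-isolated point, so it contains a nonconstant holomorphic germ $s\mapsto(t(s),y(s))$. Put $f_j=i(\omega_jt+b_jy)$. We claim that $\mathbb C(e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n-1$.

If $1,t,y$ are linearly independent over $\mathbb C$, Ax's theorem applies. Since the $f_j$ lie in $\mathbb C(t,y)$, the claim follows.

Otherwise $f_j=i\lambda_jh+\mathrm{const}$, where $h$ is nonconstant and $\lambda=\alpha\omega+\alpha'b$ with $(\alpha,\alpha')\in\mathbb C^2\setminus\{0\}$. Suppose that two independent vectors $k,k'\in\mathbb Z^n$ satisfy $k\cdot\lambda=k'\cdot\lambda=0$. Then
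$$(k\cdot\omega)(k'\cdot b)=(k'\cdot\omega)(k\cdot b),$$
which contradicts algebraic independence. So $n-1$ of the $\lambda_j$ are linearly independent over $\mathbb Q$, and the corresponding exponentials are algebraically independent. This proves the claim.

The Laurent polynomials vanishing at $(e^{f_1},\dots,e^{f_n})$ therefore form a prime ideal of height at most one. In a factorial ring, such an ideal is zero or is generated by an irreducible element. It contains all the $P_l$, which contradicts coprimality. ∎

*Proof of Lemma IV.6.* Suppose that the maximum is at most $0.01$. Adding $\pi$ to both angles if necessary, we assume $h\ge0$. Changing the sign of both angles if necessary, we assume $\Omega>0$.

Then $\frac54\cos\alpha_2\le1.01$, so after a shift by a multiple of $2\pi$ we have $0<\alpha_2<2\pi$ throughout. It follows that
$$\alpha_1(20\pi)-\alpha_1(0)>10\pi-6\pi=4\pi .$$
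After a similar shift, $\alpha_1$ takes the value $0$ and later the value $2\pi$. At $\alpha_1=0$ we find $h\le0.26$.

Choose a time interval on which $\alpha_1$ goes from $\pi/4$ to $7\pi/4$ and stays between these values. On it, $\frac54\cos\alpha_2\ge-0.01-0.26-0.71$, so $\alpha_2\ne\pi$. We select times $t_1<t_2$ in this interval as follows.

- If $\alpha_2>\pi$ on the interval, take $\alpha_1(t_1)=\pi/4$ and $\alpha_1(t_2)=3\pi/4$.
- If $\alpha_2<\pi$ on the interval, take $\alpha_1(t_1)=5\pi/4$ and $\alpha_1(t_2)=7\pi/4$.

Between these times, $\cos\alpha_2$ rises in the first case and falls in the second, by at least $\frac45(\sqrt2-0.02)>1.1$. In both cases $\alpha_2(t_2)-\alpha_2(t_1)>1.1$. Therefore
$$\Omega(t_2-t_1)<\frac\pi2-\frac32\cdot1.1<0,$$
a contradiction. ∎
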